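# A Sharp Factor of Two for Reduced Order Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order model predictive control keeps a high-dimensional linear system within its constraints using a small controller, but it does not say how much better a large nonlinear controller could do. We determine how closely small, efficiently certified controllers can approach that optimum. We consider possibly unstable linear discrete-time plants that start at rest, with output feedback, box-bounded sensor noise, and symmetric polytopic constraints and disturbances. Let $J$ be the smallest scaling of the constraint set that a causal controller can enforce for all time. Under standard stabilizability and detectability assumptions, linear programming yields a controller with a certified scaling of at most $2J+\varepsilon$. Fix $\varepsilon$, a bound on the closed-loop gains, and a bound on a signal-to-noise ratio. The synthesis time is then polynomial in the size of the plant and its time scale $\tau$, and the controller state has $O(\log 2p\tau)$ bits for $p$ sensors, whatever the state dimension. The factor two is optimal in both respects, already with one sensor. A smaller factor can require $\Omega(\tau)$ bits and is NP-hard to certify.

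## I. Introduction

Discretized models of thermal, fluid and structural systems have thousands of states, too many for a controller that must enforce hard constraints in real time. Reduced order model predictive control (ROMPC) plans with a small model, corrects the plan by linear feedback, and tightens the constraints to cover the remaining error. Lorenzetti and Pavone [1] showed how to compute a valid tightening efficiently under output feedback and bounded disturbances.

This guarantee is one-sided. If the tightened constraints are empty, the designer cannot tell whether the cause is the reduced model, the linear feedback, or the problem itself. We therefore ask the converse question. If *some* controller, of any order, can enforce the constraints, can one efficiently find a small controller that nearly does?

Our approach reduces the measurement record instead of the state. The controller remembers only the few instants at which a measurement contradicted its prediction. Doing so costs as much as doubling the sensor noise, and we show that this price cannot be lowered.

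*Related Work:* A priori error bounds for ROMPC are developed in [1], [2], and online error-bounding systems in [3]–[5]. These works give sufficient conditions for safety without comparing against the best controller. The best *linear* peak-to-peak controller can be approached by linear programming [6], but nonlinear controllers can be better [7]. Optimal nonlinear output feedback uses a set-valued state estimate [8], whose complexity is prohibitive in high dimension. Scenario trees [9] grow exponentially with the horizon, and finite abstractions grow exponentially with the dimension [10] or the memory length [11]. We know of no earlier polynomial-time, constant-factor guarantee against all output-feedback controllers for the class of plants studied here.

Several of our tools are classical.

- The dead-zone update and its mistake bound go back to Novikoff [12] and Yakubovich [13].
- Indexing trajectories by their mistakes is a device from online learning [14], [15], related to predictive coding in rate-limited control [16].
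- Purified measurements are used as in [17], and the blending of staggered controllers is inspired by [18].
- A factor two from the triangle inequality also appears in optimal recovery [19] and clustering [20].

*Statement of Contributions:* We describe a plant by a time scale $\tau$, a gain bound $\Lambda$ and a signal-to-noise ratio $\rho$. Under the assumptions of Section II we prove the following.

1. Linear programming gives a controller that, up to an additive $\varepsilon$, does as well as any causal controller facing twice the noise. It is therefore within a factor two of optimal. For fixed $\Lambda$ and $\varepsilon$ it stores $O(\rho^2\log 2p\tau)$ bits. If $\rho$ is also fixed, the synthesis time is polynomial in the plant size and $\tau$ (Theorem 2).
2. Any factor below two can require $\Omega(\tau)$ bits with $\Lambda$ and $\rho$ fixed. For every constant factor, the rate $\rho^2\log\tau$ is necessary when $\tau$ is large compared with $\rho$ (Theorem 3).
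3. Certifying any factor below two is NP-hard for suitable fixed $\Lambda$ and $\rho$, with one sensor and many actuators (Theorem 4).

The degree of the polynomial grows with $\Lambda$, $\rho$ and $1/\varepsilon$, and it is large. The results locate the limit of tractability and are not a practical replacement for ROMPC.

*Organization:* Section II states the problem, and Section III solves a finite-horizon version. Section IV derives the error bounds and the infinite-horizon controller. Section V proves the lower bounds, and Section VI compares the result with ROMPC.

## II. Problem Formulation

### A. Full Order Model

The plant is
$$
x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad y_k=Cx_k+v_k,\qquad z_k=Hx_k, \tag{1}
$$
with $x_k\in\mathbb R^{n^f}$, $y_k\in\mathbb R^p$ and $x_0=0$. All signals vanish at negative times. The disturbances satisfy $w_k\in\mathcal W$ and, after scaling the sensors, $v_k\in\mathcal V=[-1,1]^p$. We write $\omega=(w,v)$. The constraints are $z_k\in\mathcal Z=\{z\mid H_zz\le\mathbf 1\}$ and $u_k\in\mathcal U$.

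**Assumption 1.** The sets $\mathcal W,\mathcal Z,\mathcal U$ are compact polytopes, symmetric about the origin, with nonempty interior. The pairs $(A,B)$ and $(A,B_w)$ are stabilizable, and $(A,C)$ and $(A,H)$ are detectable.

The inequalities describing $\mathcal W$ and $\mathcal U$ may use auxiliary variables, so $\ell_1$ balls have short descriptions. Each signal is measured in the norm $\|\cdot\|$ whose unit ball is the corresponding set $\mathcal W,\mathcal V,\mathcal Z$ or $\mathcal U$. The norm of a tuple is the largest norm of its components.

### B. Optimal Constraint Level

A *controller* is a sequence of arbitrary maps $u_k=\mathcal C_k(y_0,\dots,y_k)$. Its *level under noise $\alpha$* is the supremum of $\|(z_k,u_k)\|$ over all times and all disturbance sequences in $\mathcal W\times\alpha\mathcal V$. When $\alpha$ is not mentioned it equals one. A controller robustly satisfies the constraints exactly when its level is at most one.

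Let $J(\alpha)$ be the infimum of the level over all controllers. Replacing $\mathcal C(y)$ by $c\,\mathcal C(y/c)$ multiplies both the tolerated disturbances and the level by $c$. Hence
$$
J(1)\le J(\alpha)\le\alpha J(1)\qquad(\alpha\ge1). \tag{2}
$$

A controller *stores $n$ bits* if it has the form $\zeta_{k+1}=f_k(\zeta_k,y_k)$, $u_k=g_k(\zeta_k,y_k)$, where $\zeta_k$ takes at most $2^n$ values. Read-only tables are charged to the offline computation.

### C. Innovation Form

Choose $K,L$ such that $A+BK$ and $A-LC$ are Schur stable. These full order gains are used only offline. Define two stable systems with zero initial state:
$$
\begin{aligned}
\mathcal O:\quad&\hat x_{k+1}=(A+BK)\hat x_k+Br_k+L\iota_k,&&\text{outputs }(K\hat x,\,C\hat x,\,H\hat x),\\
\mathcal E:\quad&e_{k+1}=(A-LC)e_k+B_ww_k-Lv_k+Bd_k,&&\text{outputs }(Ce,\,He).
\end{aligned}
$$
Here $r$ and $d$ are measured like $u$, and $\iota$ like $v$. For $d=0$, write $Ce=\Phi\omega$ and $He=\Psi\omega$.

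Along a trajectory of (1), drive $\mathcal O$ by the innovation $\iota=y-C\hat x$ and by $r=u-K\hat x$. Then $e=x-\hat x$ obeys $\mathcal E$ with $d=0$, so
$$
\iota=\Phi\omega+v,\qquad z=H\hat x+\Psi\omega,\qquad u=K\hat x+r. \tag{3}
$$
The pairs $(y,u)$ and $(\iota,r)$ determine each other causally. Controllers therefore correspond to causal maps $r=Q(\iota)$.

Assumption 1 supplies two more stable causal systems.

- The map $\omega\mapsto\Phi\omega+v$ has a right inverse $\mathcal R$. With $A+B_wK_w$ stable, take $\zeta_{k+1}=(A+B_wK_w)\zeta_k-L\iota_k$, $w=K_w\zeta$ and $v=\iota-C\zeta$.
- The map $r\mapsto(H\hat x,K\hat x+r)$, with $\iota=0$, has a left inverse $\mathcal L$. Reconstruct $\hat x$ from these two signals by a stable observer, and subtract $K\hat x$ from the second.

For a stable plant one may take $K=0$, $L=0$, $\mathcal R\iota=(0,\iota)$ and $\mathcal L(z,u)=u$.

For a system $X$ with impulse response $(X_t)$, let $|X|_\tau=\sum_{t\ge0}(1+t/\tau)\|X_t\|$, using induced norms. Let $\Phi_{t,j}$ be row $j$ of $\Phi_t$.

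**Assumption 2.** The numbers $\tau,\Lambda,\rho\ge1$ and the matrix $G\succ0$ satisfy $|X|_\tau\le\Lambda$ for $X\in\{\mathcal O,\mathcal E,\mathcal R,\mathcal L\}$. Moreover, $\omega^TG\omega\le1$ on $\mathcal W\times\mathcal V$, and
$$
\tau\sum_t\Phi_{t,j}G^{-1}\Phi_{t,j}^T\le\rho^2\qquad(j=1,\dots,p).
$$

Such parameters exist for every plant satisfying Assumption 1. They affect only the complexity of the design.

## III. Robust Constraint Satisfaction

### A. Compressing the Measurements

Let $a_1,a_2,\dots$ be known vectors of length at most $\bar a$ in a Euclidean space, and let $\nu,\theta>0$. The *alarm procedure* starts from $\hat\omega=0$ and treats scalar samples $\tilde y_1,\tilde y_2,\dots$ in turn.

1. While $|\tilde y_i-\langle a_i,\hat\omega\rangle|>\nu+\theta$, let $s$ be the sign of this difference, record the *alarm* $(i,s)$, and add $s\theta a_i/\bar a^2$ to $\hat\omega$.
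2. Output $\iota_i=\langle a_i,\hat\omega\rangle$.

The output satisfies $|\iota_i-\tilde y_i|\le\nu+\theta$. It is determined by the list of alarms recorded so far.

**Lemma 1.** If some $\omega$ of length at most $R$ satisfies $|\tilde y_i-\langle a_i,\omega\rangle|\le\nu$ for all samples, there are at most $(R\bar a/\theta)^2$ alarms.

*Proof.* At an alarm, $s\langle a_i,\omega-\hat\omega\rangle>\theta$. The squared distance from $\hat\omega$ to $\omega$ thus falls by at least $2\theta^2/\bar a^2-\theta^2/\bar a^2$. It is initially at most $R^2$. ∎

### B. A Finite Horizon

We first treat a horizon of $N$ steps. Assumptions 1 and 2 are not needed here, and the initial state may be uncertain.

Suppose $\mathbf w=(x_0,w_0,\dots,w_{N-1})$ lies in a polytope $\mathbf W$ within the Euclidean ball of radius $R$. Write the constraints as $E\mathbf u+F\mathbf w\le b$. Subtracting the response to past inputs from $y$ gives the purified measurements
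$$
\tilde y_{k,j}=\langle a_{k,j},\mathbf w\rangle+v_{k,j}.
$$
Let $\bar a$ bound the lengths of the $a_{k,j}$, and run the alarm procedure with $\nu=1$. There are at most $\kappa=\lceil(R\bar a/\theta)^2\rceil$ alarms. Hence at most $(2pN+1)^\kappa$ ordered alarm lists $h$ need to be considered.

Introduce one input variable for each time $k$ and each list of alarms up to that time. A complete list $h$ then determines sequences $\mathbf u(h)$ and $\iota(h)$. Set
$$
\mathbf W(h)=\{\mathbf w\in\mathbf W:\ |\langle a_{k,j},\mathbf w\rangle-\iota_{k,j}(h)|\le2+\theta\ \text{ for all }k,j\}.
$$
For each $h$ with $\mathbf W(h)\ne\emptyset$, impose
$$
E\mathbf u(h)\le b-\Delta(h),\qquad \Delta_i(h)=\max_{\mathbf w\in\mathbf W(h)}(F\mathbf w)_i. \tag{4}
$$

**Theorem 1.** Every solution of (4) defines a controller that satisfies the constraints under noise $\mathcal V$. If any controller satisfies them under noise $(2+\theta)\mathcal V$, then (4) is feasible.

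*Proof.* For the list $h$ that occurs, $\iota$ is within $1+\theta$ of $\tilde y$. The true $\mathbf w$ therefore lies in $\mathbf W(h)$, which proves the first claim.

For the second, write the given controller as a causal map $\mathbf u=Q(\tilde y)$ and put $\mathbf u(h)=Q(\iota(h))$. For each $\mathbf w\in\mathbf W(h)$, the sequence $\iota(h)$ is a purified measurement of $\mathbf w$ with noise in $(2+\theta)\mathcal V$. Hence $E\mathbf u(h)+F\mathbf w\le b$. ∎

The exponent $\kappa$ grows with the horizon. To run forever, a controller must forget old alarms, even though the controller it competes with may remember everything. The next section shows that this is possible.

## IV. Error Bounds

Assumptions 1 and 2 hold throughout this section.

### A. Preliminary Computations

Given $\varepsilon\in(0,1)$, set
$$
\theta=\frac{\varepsilon}{30\Lambda^3},\qquad \bar r=17\Lambda^3,\qquad N=\Big\lceil\frac{60\Lambda^5\tau}{\theta}\Big\rceil,\qquad \kappa=\Big\lceil\frac{18N\rho^2}{\tau\theta^2}\Big\rceil.
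$$
Then $\kappa=O(\Lambda^{14}\rho^2/\varepsilon^3)$, uniformly in $\tau$. The number $\mu=\Lambda\tau/N$ is at most $\theta/(60\Lambda^4)$, so
$$
3\mu+3\Lambda\mu\bar r\le\theta. \tag{5}
$$
Let $X^N$ denote the system $X$ with all lags greater than $N$ removed.

**Lemma 2.** Let $|X|_\tau\le\Lambda$, and let $\phi_k\in[0,1]$ satisfy $|\phi_{k+1}-\phi_k|\le1/N$. For every signal $a$, both $\phi\,X^Na-X(\phi a)$ and $\phi\,Xa-X^N(\phi a)$ have norm at most $\mu\sup_{i<k}\|a_i\|$ at time $k$.

*Proof.* In either difference, $X_ta_{k-t}$ is multiplied by a scalar of magnitude at most $t/N$. Moreover, $\sum_t(t/N)\|X_t\|\le\mu$. ∎

Taking $\phi=1$ bounds the truncation error. The lemma also applies to subsystems such as $\Phi$ and $\Psi$.

### B. Reduced Order Controller

Divide time into blocks of length $N$. For the block starting at time $b$, give the sequences $(\omega_i)_{b-N\le i<b+N}$ the inner product $\sum_i\omega_i^TG\omega_i'$. For $k$ in this block, define $a_{k,j}$ by
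$$
\langle a_{k,j},\omega\rangle=(\Phi^N\omega)_{k,j}.
$$
These vectors are the same in every block and have length at most $\bar a=\rho/\sqrt\tau$. The alarm procedure is restarted in each block, with $\nu=1+\theta$.

A *short history* consists of the phase $k\bmod N$ and the alarms up to time $k$ in the current block and the two preceding blocks. A *long history* includes one more preceding block. Each block may contain at most $\kappa$ alarms, and blocks before time zero are empty. There are at most $N(2pN+1)^{4\kappa}$ long histories.

The controller is specified by a table assigning a value of $r$ to each short history. Let
$$
\bar x_k=\sum_{t=1}^N(A+BK)^{t-1}(Br_{k-t}+L\iota_{k-t}).
$$
At time $k$ the controller takes three steps.

1. It feeds the entries of $\tilde y_k=y_k-C\bar x_k$ to the alarm procedure and obtains $\iota_k$.
2. It reads $r_k$ from the table.
3. It applies $u_k=K\bar x_k+r_k$.

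The long history at time $k-1$ determines $\bar x_k$. The long history $h$ at time $k$ determines $\bar x_k$, $r_k$ and $u_k$. We denote these values by $\bar x(h)$, $r(h)$ and $u(h)$; they are affine in the table entries. Thus $C\bar x_k$ and $u_k$ can be tabulated offline, and the full order vector $\bar x_k$ is never formed online.

### C. Defining the Tightened Constraints

Let $h$ be a long history at time $k$, in the block starting at $b$. Let $\Omega(h)$ be the polytope of sequences $(w_i,v_i)_{b-4N\le i\le k}$ with $\|w_i\|\le1$, $\|v_i\|\le2+3\theta$ and
$$
\|\iota_i-(\Phi^N\omega)_i-v_i\|\le\theta\qquad(b-3N\le i\le k). \tag{6}
$$
Call $h$ *consistent* if $\Omega(h)\neq\emptyset$. In that case $\|\omega_i\|\le3$ on $\Omega(h)$, and
$$
\|\iota_i\|\le3\Lambda+3+\theta\le7\Lambda. \tag{7}
$$

As in [1], recent disturbances are bounded by linear programs and older ones by a norm estimate. Here the programs are conditioned on the alarms:
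$$
\Delta_{z,l}(h)=\max_{\omega\in\Omega(h)}\big(H_z(\Psi^N\omega)_k\big)_l.
$$
The table is chosen by the linear program
$$
\begin{aligned}
\text{minimize}\quad&\lambda\ge0\\
\text{subject to}\quad&H_zH\bar x(h)\le\lambda\mathbf 1-\Delta_z(h),\quad u(h)\in\lambda\,\mathcal U,\quad r(h)\in\bar r\,\mathcal U\quad\text{for all consistent }h,\\
&r=0\quad\text{on short histories without alarms}.
\end{aligned} \tag{8}
$$
The last condition agrees with the convention that $r_i=0$ for $i<0$.

**Proposition 1.** For any feasible point of (8), no block produces more than $\kappa$ alarms, and the controller has level at most $\lambda+\theta$.

*Proof.* Let $\hat x$ be the state of $\mathcal O$ driven by the controller's signals $(r,\iota)$. Put
$$
e=x-\hat x,\qquad d=K(\bar x-\hat x),\qquad v'=\iota-Ce,\qquad\omega=(w,v').
$$
Since $u=K\hat x+r+d$, the error $e$ obeys $\mathcal E$ with inputs $(w,v',d)$.

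We prove by induction that at each time the alarm bound holds and $\omega$ belongs to $\Omega(h)$ for the current long history. Assume this before time $k$. Then (7) and (8) give $\|(r_i,\iota_i)\|\le\bar r$, and $\|\omega_i\|\le3$, for $i<k$.

By Lemma 2, the images of $\bar x-\hat x$ under $K$, $C$ and $H$ have norm at most $\mu\bar r$ up to time $k$. The input $d$ therefore contributes at most $\Lambda\mu\bar r$ to $(Ce,He)$. Truncating $\Phi$ and $\Psi$ contributes at most $3\mu$. By (5), at all times up to $k$,
$$
\|Ce-\Phi^N\omega\|\le\theta,\qquad\|C(x-\bar x)-\Phi^N\omega\|\le\theta,\qquad\|H(x-\bar x)-\Psi^N\omega\|\le\theta. \tag{9}
$$

The second inequality shows that $\tilde y$ is within $1+\theta$ of $\Phi^N\omega$. Since $\Phi^N$ is strictly causal, we may apply Lemma 1 to the sequence $(\omega_i)_{b-N\le i<k}$ padded with zeros. Its squared length is at most $18N$. So the current block has at most $\kappa$ alarms up to and including time $k$.

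Next,
$$
v_k'=(\iota_k-\tilde y_k)+v_k+C(\hat x_k-\bar x_k),
$$
so $\|v_k'\|\le(1+2\theta)+1+\theta$. The first inequality in (9) is (6). This completes the induction.

Finally, (8) gives $\|u_k\|\le\lambda$ and $\|H\bar x_k+(\Psi^N\omega)_k\|\le\lambda$. The third inequality in (9) then gives $\|z_k\|\le\lambda+\theta$. ∎

### D. Conservatism of the Bounds

**Proposition 2.** The program (8) is feasible, with optimal value at most $J(2)+\varepsilon-\theta$.

*Proof.* We build a table by blending staggered copies of a nearly optimal controller.

*Step 1: The reference controller.* By (3), the choice $r=0$ has level at most $6\Lambda^2$ under noise $2$. Hence some controller has level at most $\min\{J(2)+\theta,\,6\Lambda^2\}$ under noise $2$. Scale it by $1+4\Lambda\theta$ as in Section II-B. The resulting map $Q$ keeps $\|(z,u)\|\le\lambda_1$ whenever
$$
\|w_k\|\le1+4\Lambda\theta,\qquad\|v_k\|\le2+8\Lambda\theta\qquad\text{for all }k, \tag{10}
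$$
where $\lambda_1\le\min\{J(2)+25\Lambda^3\theta,\,7\Lambda^2\}$.

By symmetry, $\iota\mapsto-Q(-\iota)$ has the same property. Since $(z,u)$ is linear in $(\omega,r)$, so does the average of the two maps. We may thus assume $Q(0)=0$.

*Step 2: The table.* Let $\psi_i(k)=\max\{0,\,1-|k-iN|/N\}$. Let $\chi_i$ be zero up to time $(i-2)N$, rise linearly to one at time $(i-1)N$, and remain one afterwards. Then $\sum_i\psi_i=1$ and $\psi_i\chi_i=\psi_i$.

Start a copy of $Q$ at time $(i-2)N$, feed it $\chi_i\iota$, and call its output $r^i$. Define
$$
r=\sum_i\psi_ir^i.
$$
In the block $[jN,(j+1)N)$ only copies $j$ and $j+1$ have nonzero weight. So $r_k$ is a function of the short history that does not depend on $j$. It vanishes when that history has no alarms.

*Step 3: Each copy sees an admissible disturbance.* Fix a consistent long history $h$ at a time $k\in[jN,(j+1)N)$. Fix $\omega\in\Omega(h)$, extended by zero into the past. For $i\in\{j-1,j,j+1\}$, define up to time $k$
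$$
\delta^i=\chi_i\iota-\Phi(\chi_i\omega)-\chi_iv,\qquad\omega^i=\chi_i\omega+\mathcal R\delta^i.
$$
Both signals vanish before copy $i$ starts, and (6) holds from then on. By (6) and Lemma 2, $\|\delta^i\|\le\theta+3\mu\le2\theta$. Hence
$$
\|\omega^i-\chi_i\omega\|\le2\Lambda\theta. \tag{11}
$$
It follows that $\omega^i$ satisfies (10), and in particular $\|\omega^i\|\le3$.

Since $\mathcal R$ is a right inverse, the innovation generated by $\omega^i$ is exactly $\chi_i\iota$. A plant started at rest with copy $i$ and driven by $\omega^i$ therefore produces the signal $r^i$. Its outputs satisfy $\|(z^i,u^i)\|\le\lambda_1$.

Subtract from $(z^i,u^i)$ the contributions of $\Psi\omega^i$ and of $\chi_i\iota$ in (3), and apply $\mathcal L$. With (7) this gives
$$
\|r^i\|\le\Lambda(7\Lambda^2+3\Lambda+7\Lambda^2)\le\bar r.
$$
In particular $\|r(h)\|\le\bar r$.

*Step 4: The constraints.* On $[k-N,k]$ we have $(r,\iota)=\sum_{i=j-1}^{j+1}\psi_i\,(r^i,\chi_i\iota)$. By Lemma 2, the value of $\mathcal O^N(r,\iota)$ at time $k$ is within $3\mu\bar r$ of
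$$
\sum_i\psi_i(k)\,\big(\mathcal O(r^i,\chi_i\iota)\big)_k.
$$
Whenever $\psi_i(k)>0$ we have $\chi_i(k)=1$. Lemma 2 and (11) then show that $(\Psi^N\omega)_k$ is within $3\mu+2\Lambda^2\theta$ of $(\Psi\omega^i)_k$. Together with (5), these estimates give
$$
\Big\|\big(H\bar x(h)+(\Psi^N\omega)_k,\ u(h)\big)-\sum_i\psi_i(k)\,(z_k^i,u_k^i)\Big\|\le\theta+2\Lambda^2\theta.
$$
The sum has norm at most $\lambda_1$, and $\omega\in\Omega(h)$ was arbitrary. So (8) is feasible with $\lambda=J(2)+28\Lambda^3\theta\le J(2)+\varepsilon-\theta$. ∎

**Theorem 2 (Robust Constraint Satisfaction Within a Factor Two).** Suppose Assumptions 1 and 2 hold, and let $\lambda^*$ be the optimal value of (8). The resulting controller has level at most $\bar\lambda=\lambda^*+\theta$, and
$$
J(1)\ \le\ \bar\lambda\ \le\ J(2)+\varepsilon\ \le\ 2J(1)+\varepsilon.
$$
It stores $O(\kappa\log pN)$ bits and uses $O(\kappa(p+\kappa))$ arithmetic operations and table look-ups per step. For rational data, including $K,L,G$, the synthesis time is polynomial in the length of the data and in $(pN)^\kappa$. For fixed $\Lambda,\rho,\varepsilon$, it is therefore polynomial in the length of the data and in $\tau$.

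*Proof.* The inequalities follow from Propositions 1 and 2 and from (2).

The controller state is a long history. Each prediction $\langle a_{k,j},\hat\omega\rangle$ is a signed sum of at most $\kappa$ precomputed numbers, and a step needs at most $p+\kappa$ predictions.

Offline, one computes impulse responses up to lag $N$, solves one linear program per long history and row of $H_z$, and then solves (8). The number and size of these programs are polynomial in the stated quantities. ∎

In particular, the outcome is informative either way. If $\bar\lambda\le1$, the controller satisfies the constraints for all time. If $\bar\lambda>1$, no controller can satisfy them with margin $\varepsilon$ under doubled sensor noise.

## V. Lower Bounds

We now show that $2J(1)$ cannot be replaced by $cJ(1)$ with $c<2$. By (2), the same results rule out replacing $J(2)$ by $J(c)$.

### A. A Scanning Sensor

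Both constructions use a slowly varying array that rotates past a single sensor. Let $S$ be the cyclic shift $(S\xi)(i,b)=\xi(i,b-1)$ on arrays indexed by $\{1,\dots,n\}\times\mathbb Z_P$. Let $\mathcal W$ be invariant under $S$, let $\tau$ be a multiple of $P$, and put
$$
\xi_k=\frac1\tau\sum_{t=1}^{\tau}S^tw_{k-t}\in\mathcal W. \tag{12}
$$
For $\sigma\in\mathcal W$, the *pulse* $\sigma$ is the disturbance $w_k=S^k\sigma$ for $0\le k<\tau$, followed by zeros. It produces
$$
\xi_k=\beta_kS^k\sigma,\qquad\beta_k=\max\{0,\,1-|k-\tau|/\tau\}.
$$
The plants below have finite impulse responses and nilpotent realizations. We use $K=0$ and $L=0$.

### B. Memory

**Theorem 3.** There are plants with scalar $u,y,z$ that have the following properties.

(a) Let $1\le c<2$ and $\eta=(2-c)/8$. With $\Lambda=12$, $\rho^2=8$ and arbitrarily large $\tau$, every controller of level at most $cJ(1)+\eta$ stores at least $\eta\tau/2$ bits.

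(b) Let $c\ge1$, let $q\ge1$ be an integer, and let $\tau\ge2q$ be even. With $\Lambda=48c$ and $\rho^2=128c^2q$, every controller of level at most $cJ(1)+1/8$ stores at least $q\log_2(\tau/2q)$ bits.

*Proof.* Take $n=1$ in (12) and omit the first index. For $g\ge2$, let
$$
y_k=g\,\xi_k(0)+v_k,\qquad z_{k+1}=\xi_{k-\tau}(0)-u_k,
$$
with $\mathcal W=\{w:\|w\|_\infty\le1,\ \|w\|_1\le q\}$, $\mathcal Z=[-1,1]$ and $\mathcal U=[-g,g]$.

The channels $w\to y$, $w\to z$ and $u\to z$ contribute at most $2g$, $4$ and $2g$ to $|\cdot|_\tau$, so we may take $\Lambda=6g$. The form $\omega^TG\omega=\|w\|_2^2/(2q)+v^2/2$ gives $\rho^2=2qg^2$. Applying $y_{k-\tau}/g$, clipped to $[-1,1]$, shows that $J(1)\le1/g$.

(a) Take $g=2$, $q=1$ and $\tau=\lceil1/\eta\rceil P$. For $s\in\{\pm1\}^P$, consider the measurement record $y_k=\beta_k\,s(-k)$, which vanishes from time $2\tau$ on. For every $b$, this record is produced, with noise at most one, by the pulse that equals $s(b)$ at position $b$ and zero elsewhere.

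Suppose two patterns that differ at $b$ lead to the same controller state at time $2\tau$. They then lead to the same inputs from that time on. Choose $k\in[\tau,\tau+P)$ with $-k\equiv b\pmod P$. The single input $u_{k+\tau}$ must serve both cases $\xi_k(0)=\pm\beta_k$. The level is therefore at least
$$
\beta_k>1-\eta>c/2+\eta\ge cJ(1)+\eta.
$$
So the required level needs $2^P$ states, and $P\ge\eta\tau/2$.

(b) Take $g=8c$ and $\tau=2P$, so that $cJ(1)+1/8\le1/4$. Apply the pulses $\sigma\in\{0,1\}^P$ with exactly $q$ ones, without noise. If two of them lead to the same state at time $2\tau$, one input must serve two values that differ by some $\beta_k>1/2$. The level then exceeds $1/4$. Hence at least $\binom Pq\ge(P/q)^q$ states are needed. ∎

### C. Computation

We use the following consequence of the PCP theorem [21]. For every constant $C$ there is a $D$ such that, given a graph of maximum degree at most $D$ and an integer $s$, it is NP-hard to distinguish independence number at most $s$ from independence number at least $Cs$.

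**Theorem 4.** Let $1\le c<2$ be rational and $\eta=(2-c)/8$. There is a $\rho$, depending only on $c$, such that computing a number in $[J(1),\ cJ(1)+\eta]$ is NP-hard. This holds for plants with one sensor, $\Lambda=11$, this value of $\rho$, and $\tau\le n^f$.

*Proof.* Take such a graph on $n$ vertices with $C=12/\eta^2$. We may increase $D$ so that $D\ge2/\eta$.

*The plant.* Give each edge a label shared by its two endpoints. Add private labels until every vertex has exactly $D$ labels. Number the labels $\ell=1,\dots,m$, assign them the slots $a_\ell=\ell+2m\ell^2$, and set $P=2a_m+1$.

The differences $a_\ell-a_{\ell'}$ with $\ell\ne\ell'$ are distinct modulo $P$, because each determines $\ell-\ell'$ and $\ell^2-\ell'^2$. Let $\gamma_i:\mathbb Z_P\to\{0,\pm1\}$ be nonzero exactly on the slots of vertex $i$. Give the two endpoints of an edge opposite signs in their common slot. Then
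$$
\gamma_i\text{ and }\gamma_j(\cdot-b)\text{ share at most one support point whenever }(j,b)\ne(i,0). \tag{13}
$$

Let $(\Gamma\xi)(a)=\sum_{j,b}\xi(j,b)\gamma_j(a-b)$. In (12), take $\mathcal W$ to be the unit $\ell_1$ ball and $\tau=\lceil4/\eta\rceil P$. Define
$$
y_k=2(\Gamma\xi_k)(0)+v_k,\qquad z_{k+1}=\xi_k(\cdot,0)-u_k,
$$
with $\mathcal Z=[-1,1]^n$ and $\mathcal U=\{u:\|u\|_\infty\le2,\ \|u\|_1\le12s/\eta\}$.

The shift-register realization has polynomial size and at least $\tau$ states. The channels $w\to y$, $w\to z$ and $u\to z$ contribute at most $4$, $3$ and $4$ to $|\cdot|_\tau$, so $\Lambda=11$ suffices. The form
$$
\omega^TG\omega=\frac{\|\Gamma w\|_2^2}{4D}+\frac{\|w\|_2^2}{4}+\frac{v^2}{2}
$$
gives $\rho^2=16D$.

*A large independent set forces $J(1)\ge1-\eta$.* Let $I$ be independent, with $|I|\ge12s/\eta^2$. The unit pulse at $(i,0)$ has noiseless measurement $2\beta_k\gamma_i(-k)$. Each slot belongs to at most one vertex of $I$. Hence the single record
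$$
y_k=\beta_k\sum_{i\in I}\gamma_i(-k)
$$
is consistent with each of these pulses for $i\in I$. A controller of level $\lambda<1$ must answer it with $u_{\tau,i}\ge1-\lambda$ for every $i\in I$. Thus $(1-\lambda)|I|\le12s/\eta$, which gives $\lambda\ge1-\eta$.

*Independence number at most $s$ gives $J(1)\le\lambda:=1/2+\eta$.* By (12), $\|\xi_k-S^a\xi_{k-a}\|_1\le2a/\tau\le\eta/2$ for $0\le a<P$. So $\xi_k$ belongs to the known set
$$
X_k=\{\xi\in\mathcal W:\ |(\Gamma\xi)(a)-y_{k-a}/2|\le(1+\eta)/2\ \text{ for }0\le a<P\}.
$$
By (13), $\langle\gamma_i,\Gamma\xi\rangle/D$ is within $1/D$ of $\xi(i,0)$. The range of $\xi(i,0)$ over $X_k$ therefore has length at most $1+\eta+2/D\le2\lambda$.

If this range lies in $[-\lambda,\lambda]$, set $u_{k,i}=0$. Otherwise let $u_{k,i}$ be its midpoint. Then $\|z_{k+1}\|\le\lambda$ and $\|u_k\|_\infty\le1$. It remains to count the nonzero inputs.

Let $T$ be the set of vertices $i$ that have a witness $\xi^i\in X_k$ with $\xi^i(i,0)>\lambda$. For a label $\ell$ of $i$, put
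$$
m_{i,\ell}=\sum_{(j,b)\ne(i,0)}|\xi^i(j,b)|\,|\gamma_j(a_\ell-b)|.
$$
By (13), the sum of $m_{i,\ell}$ over the labels of $i$ is at most one. If $\ell$ labels an edge between $i,j\in T$, the opposite signs in its slot give
$$
2\lambda-m_{i,\ell}-m_{j,\ell}\ \le\ |(\Gamma\xi^i-\Gamma\xi^j)(a_\ell)|\ \le\ 1+\eta.
$$
Hence $m_{i,\ell}+m_{j,\ell}\ge\eta$, and $T$ spans at most $|T|/\eta$ edges. By Turán's theorem, $T$ contains an independent set of size at least $|T|/(1+2/\eta)$. Therefore $|T|\le3s/\eta$.

The same bound holds for vertices with a witness below $-\lambda$. Thus $\|u_k\|_1\le6s/\eta$, so $u_k\in\frac12\mathcal U$ and the level is at most $\lambda$.

Since $c(1/2+\eta)+\eta<1-\eta$, a number in the stated interval distinguishes the two cases. ∎

## VI. Discussion

### A. Comparison with Tube-Based ROMPC

Started from rest, the scheme of [1] is a linear feedback. No affine feedback, of any order, has a guarantee like Theorem 2, as the following example shows.

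For an integer $g\ge2$, let $\xi_{k+1}=w_k$ lie in the unit $\ell_1$ ball of $\mathbb R^{g^2}$. Let $y=g\xi+v$ and $z_{k+1}=\xi_k-u_k$. Take $\mathcal Z$ to be the unit cube and $\mathcal U$ the $\ell_1$ ball of radius $g$. Soft thresholding of $y/g$ at $1/g$ gives $|u_i|\le|\xi_i|$ and $|u_i-\xi_i|\le2/g$. Hence $J(1)\le2/g$.

Now consider an affine controller of level $\lambda$, and let $Q$ be its gain from $y_1$ to $u_1$. Disturbances equal to plus or minus a unit vector force $gQ_{ii}\ge1-\lambda$. Pure noise forces $\|Qv\|_1\le\lambda g$ for every sign vector $v$. Averaging $v^TQv$ over sign vectors gives $\operatorname{tr}Q\le\lambda g$. Together these imply $\lambda\ge1/2$, so affine feedback loses a factor of at least $g/4$.

### B. The Parameters

Suppose the plant is stable and the normalized impulse responses of $\mathcal O$ and $\mathcal E$ are bounded by $M(1-\gamma)\gamma^{t-1}$, with $M\ge1$. This is the kind of geometric envelope used in [1], and $M$ is its sum. With $\tau=1/(1-\gamma)$ one may take $\Lambda=2M$. Choosing $G$ from John's ellipsoid gives $\rho=M\sqrt{\dim\omega}$. Neither the number of modes nor their frequencies enter these values. More generally, the plant need not have an accurate low-order model, since Assumption 2 allows the channels into $z$ to be pure delays of length $\tau$.

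When the measurements are highly compressible, the alarm count can be smaller. Suppose the signals $\Phi^N\omega$ on one block, with $\|\omega_i\|\le3$, have a $\theta$-net of size $\mathcal N$ in the maximum norm. As in the halving algorithm [14], predict the median of the surviving net elements. At an alarm, keep only those strictly on the indicated side. An element within $\theta$ of the true signal is never discarded, so there are at most $\log_2\mathcal N$ alarms. Propositions 1 and 2 hold for this predictor with the same proofs.

## VII. Conclusion

For linear plants with bounded gain and signal-to-noise parameters, a controller of logarithmic memory comes within a factor two, plus any fixed $\varepsilon$, of the best constraint level attainable by output feedback. It can be computed and certified in time polynomial in the plant size and time scale. Below the factor two, the required memory can be linear in the time scale and certification is NP-hard.

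*Future Work:* The dependence on $\Lambda$ and $\varepsilon$ has not been optimized, and the tables are too large for direct use. The infinite-horizon result concerns constraint satisfaction only, so adding a quadratic cost is a natural next step. It also remains open whether Theorem 4 holds when the numbers of actuators and disturbance inputs are bounded.
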